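# Hardness of Bounce Rate Optimization by Counting Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

A website that gains a new page must decide which of its old pages should link to it. Shao and Xue modeled visitors by a Markov chain that they may leave, and showed that choosing $k$ such pages to maximize the expected length of a visit is NP-hard.

We give a simpler proof of their theorem, again by a reduction from vertex cover on $n$ nodes to a chain on $n+1$ nodes. Their four cases and infinite series are replaced by one subtraction: we count a user's clicks, count the user's departures, and take the difference. We also give a short joint proof of the two other theorems in their paper, which say that the probability of reaching the new page is monotone and submodular.

## 1. Introduction

### 1.1. Linking to new content

A link to a new page competes with the links already on offer. It may hold a user who was about to leave, or divert one who would have stayed. Shao and Xue ask which $k$ links make the average visit longest. Their main theorem is that this question is NP-hard.

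### 1.2. Counting in a Markov chain

Reductions from vertex cover for random walks commonly rest on one observation. If $S$ is a cover, a walk along the edges never visits two consecutive nodes outside $S$. When the objective is to reach $S$ quickly or reliably, an uncovered edge is therefore plainly harmful. When the objective is a *long* walk, the effect is less clear, because an uncovered edge offers an extra click. Shao and Xue settle this by computing expected lengths for four kinds of starting node.

We avoid those computations. In our instance, a visit to a page in $S$ yields exactly one click and one departure from the old pages. A visit to any other page yields a click with probability $1/4$ and a departure with probability $3/4$. Every user departs exactly once, so

$$\mathbb{E}[\text{clicks}] = 1-\tfrac12\,\mathbb{E}[\text{visits to old pages outside } S].$$

Long walks are thus the same as few visits outside $S$, and the observation about covers finishes the proof. The formula above assumes that the graph has no isolated nodes. The proof in Sec. 4.1 allows them, with no separate case.

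### 1.3. Brief Outline

Sec. 2 discusses earlier reductions and Sec. 3 states the model. The main proof is in Sec. 4.1. Sec. 4.2, which is independent of it, treats the probability of reaching the new page. We conclude in Sec. 5.

## 2. Related Work

The closest work is (Shao & Xue), which contains the only earlier proof of the theorem that we know. It adapts the reduction of (Rosenfeld & Globerson, 2016) for the probability of reaching the new page. We take the shape of our instance from these two papers: chosen pages lead straight to the new page, and the others lead to a random neighbour or lose the user. We drop the self-loop that Shao and Xue place at the new page, and we analyze the instance differently.

The observation about covers is used for opinion maximization in (Gionis et al., 2013) and for minimizing absorption time in (Mavroforakis et al., 2015). Our last step is the same as theirs. Related hardness results concern truncated hitting times (Zhao et al., 2017) and assortment selection (Désir et al., 2020). All of these have objectives different from ours, and we use none of their results. Expressing quantities through expected numbers of visits is standard (Kemeny & Snell, 1960). Our contribution is to apply it so that the length objective becomes a count of visits outside $S$.

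Monotonicity and submodularity of the reaching probability are due to Rosenfeld and Globerson, who use induction on time. Shao and Xue reprove them by comparing products of weights along paths. Our proof adapts the idea of (Kempe et al., 2003) of fixing all the randomness before the set is chosen.

## 3. Problem Formulation

We use the model of (Shao & Xue). The old pages are $[n]=\{1,\dots,n\}$ and the new page is $\sigma=n+1$. A *linking instance* $(\pi,Q,\bar Q)$ consists of a starting distribution $\pi$ and two nonnegative $(n+1)\times(n+1)$ matrices. Their row sums are at most one, and they have the same row at $\sigma$. The mass missing from a row is the probability of leaving the site from that page.

Let $S\subseteq[n]$ be the set of pages that link to $\sigma$. The model has four rules:

1. Without a link there is no move to $\sigma$: $\bar q_{i\sigma}=0$ for $i\in[n]$.
2. A link does not increase moves to old pages: $q_{ij}\le\bar q_{ij}$ for $i,j\in[n]$.
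3. A link does not increase the chance of leaving: $\sum_{j=1}^{n+1} q_{ij}\ge\sum_{j=1}^{n+1}\bar q_{ij}$.
4. The walk moves from $i$ to $j$ with probability $q_{ij}$ if $i\in S$, and $\bar q_{ij}$ otherwise.

We call a move between pages a *click*. Leaving the site is not a click. The objective $f(S)$ is the expected number of clicks, that is, the expected path length. It is to be maximized subject to $|S|\le k$.

## 4. Theoretical Results

### 4.1. NP-Hardness

**Theorem.** *Given a simple undirected graph $G=([n],E)$ with $n\ge1$ and an integer $0\le k\le n$, one can construct in polynomial time a linking instance with $n+1$ nodes and a threshold $\theta$ with the following property. The graph has a vertex cover of size $k$ if and only if $f(S)>\theta$ for some $S$ with $|S|\le k$. The same holds with $|S|=k$. Hence maximizing $f$ is NP-hard, even when $\sigma$ has no outgoing links.*

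*Proof.* Set

$$q_{i\sigma}=1\quad(i\in[n]),\qquad \bar q_{ij}=\frac1{4\deg i}\quad(\{i,j\}\in E),$$

and let all other weights be zero. Rules 1–3 clearly hold. For $i\in[n]$ put $r_i=\sum_j\bar q_{ij}$, which is $1/4$, or $0$ if $i$ is isolated. Take

$$\pi_i=\frac{\lambda}{1-2r_i},\qquad \pi_\sigma=0,\qquad \theta=1-\lambda\Big(n-k+\frac1{4n}\Big),$$

where $\lambda>0$ makes $\pi$ sum to one.

Fix $S$, and let $v_i$ be the expected number of visits to the old page $i$. At each step the walk stays among the old pages with probability at most $1/4$, and once it departs from them it never returns. So each $v_i$ is finite, and almost surely there is exactly one departure. Counting clicks and departures by the page where they occur gives

$$f(S)=\sum_{i\in S}v_i+\sum_{i\in[n]\setminus S}r_iv_i,\qquad\qquad 1=\sum_{i\in S}v_i+\sum_{i\in[n]\setminus S}(1-r_i)v_i.$$

Subtracting,

$$1-f(S)=\sum_{i\in[n]\setminus S}(1-2r_i)\,v_i. \tag{1}$$

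By the choice of $\pi$, visits at time $0$ contribute exactly $\lambda(n-|S|)$ to this sum. A later visit contributes only if it follows a click along an edge with both ends outside $S$.

If $S$ is a cover of size $k$, there is no such edge. Hence $f(S)=1-\lambda(n-k)>\theta$.

If $|S|\le k$ and $S$ misses an edge $\{i,j\}$, then walks that begin $i\to j$ contribute a further $\pi_i\,\bar q_{ij}(1-2r_j)=\lambda/(4\deg i)>\lambda/(4n)$. Hence $f(S)<\theta$. So any $S$ with $|S|\le k$ and $f(S)>\theta$ is a cover, and adding nodes brings its size to $k$. □

The construction keeps the special features of the one in (Shao & Xue). Its weights are ratios of polynomially bounded integers, and $\pi$ is uniform on the old pages whenever $G$ has no isolated nodes. It also covers two points that their proof leaves implicit: isolated nodes are allowed, and a cover strictly exceeds the threshold.

### 4.2. Monotonicity and Submodularity

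Now take any linking instance, and let $c(S)$ be the probability that the walk ever visits $\sigma$. This is the objective of (Rosenfeld & Globerson, 2016). The theorem below concerns $c$ only. Shao and Xue show by example that $f$ need not be monotone.

**Theorem.** *For every linking instance satisfying rules 1–4, the function $c$ is nondecreasing and submodular.*

*Proof.* Treat leaving the site as a move to an extra state $\dagger$. For an old page $i$, rules 2 and 3 say that $q_{ij}\le\bar q_{ij}$ for all $j\in[n]\cup\{\dagger\}$. By rule 1, the differences $\bar q_{ij}-q_{ij}$ over these $j$ sum to $q_{i\sigma}$.

Run the walk with weights $\bar Q$ from $\pi$, stopping at $\dagger$, or at once if it starts at $\sigma$. Mark each move $i\to j$ independently with probability $1-q_{ij}/\bar q_{ij}$. Let $R$ be the random set of pages from which some marked move is made. This experiment does not depend on $S$.

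Given $S$, redirect to $\sigma$ the first marked move made from a page of $S$, if there is one. A page $i\in S$ now sends the user to $j\neq\sigma$ with probability $q_{ij}$ and to $\sigma$ with probability $q_{i\sigma}$. The other pages still follow $\bar Q$. Until it reaches $\sigma$, this is the walk of rule 4, so

$$c(S)=\pi_\sigma+\Pr[R\cap S\ne\emptyset].$$

For fixed $R$, adding $z$ to $S$ raises the indicator of $R\cap S\ne\emptyset$ by one if $z\in R$ and $R\cap S=\emptyset$, and by zero otherwise. This gain is nonnegative and does not increase as $S$ grows. Taking expectations proves both claims. □

## 5. Conclusions

The hardness of bounce rate optimization follows from Equation 1. In our instance, the expected length of a visit falls short of one by a weighted count of visits to unlinked old pages. Among sets of a given size, that count is at its time-zero lower bound exactly for the vertex covers. The proof never needs the expected length from any individual page.

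## References

Désir, Antoine, Goyal, Vineet, Segev, Danny, and Ye, Chun. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 2020. doi:10.1287/mnsc.2018.3230.

Gionis, Aristides, Terzi, Evimaria, and Tsaparas, Panayiotis. Opinion maximization in social networks. In *SDM*, pp. 387–395, 2013.

Kemeny, John G. and Snell, J. Laurie. *Finite Markov Chains*. Van Nostrand, 1960.

Kempe, David, Kleinberg, Jon, and Tardos, Éva. Maximizing the spread of influence through a social network. In *KDD*, pp. 137–146, 2003.

Mavroforakis, Charalampos, Mathioudakis, Michael, and Gionis, Aristides. Absorbing random-walk centrality: Theory and algorithms. arXiv:1509.02533, 2015.

Rosenfeld, Nir and Globerson, Amir. Optimal tagging with Markov chain optimization. In *Advances in Neural Information Processing Systems*, pp. 1307–1315, 2016.

Shao, Steven and Xue, James. Bounce rate optimization with Markov traffic models. Manuscript, Columbia University, undated.

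Zhao, Junzhou, Wang, Pinghui, and Lui, John C. S. Optimizing node discovery on networks: Problem definitions, fast algorithms, and observations. arXiv:1703.04307, 2017.
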